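\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}
\usepackage[hidelinks]{hyperref}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Collective schedules: a characterization of the PTA Kemeny rule and two impossibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collective scheduling rule turns the voters' preferred orders of tasks with given lengths into a common order. The PTA Kemeny rule of Durand and Pascual combines reinforcement with a Condorcet principle that accounts for lengths. We ask what singles it out among such rules, and whether another one can avoid its defects. We consider anonymous, possibly irresolute rules, defined for all rational lengths, which are reinforcing, continuous and PTA Condorcet consistent. With at least four tasks, PTA Kemeny is the only one that is PTA neutral and also reinforcing with respect to the lengths. With at least five tasks, each of them sometimes starts a task later because it has become shorter, and five is best possible. Small examples refute the conjecture of Durand and Pascual that PTA Kemeny and the total tardiness rule never do this. Finally, with $k\ge2$ tasks of each of two lengths, one of these rules fulfills unanimity if and only if the ratio of the lengths is below $(k+1)/(k-1)$.
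\end{abstract}

\section{Introduction}

We study voters who share tasks that must be run one after the other, such as the stages of a public works programme or the talks of a meeting. Each voter reports the order she likes best, and a rule derives a common schedule. The difference with rank aggregation is that each task $a$ has a length $p_a$. Running $a$ before $b$ delays $b$ by $p_a$, so a long task should need more support than a short one in order to go first. The PTA (processing time aware) Condorcet principle of Pascual, Rzadca and Skowron~\cite{PRS} sets the required share of voters at $p_a/(p_a+p_b)$.

Durand and Pascual~\cite{DP} found a rule, PTA Kemeny, which follows this principle and fulfills reinforcement: two electorates that agree on a schedule still choose it when merged. For rankings, essentially these two properties and neutrality characterize the Kemeny rule~\cite{YL}. For schedules, neutrality must be restricted to tasks of equal length~\cite{DP}, and it then says nothing when all lengths differ. Many rules share the two properties with PTA Kemeny.

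This raises two questions. Is there an axiomatic reason to prefer PTA Kemeny to these other rules? And could one of them do better? There is room for improvement: PTA Kemeny may reverse two tasks on whose order all voters agree~\cite{DP}, and we will see that it may postpone a task which has been shortened. We answer both questions for rules that satisfy the usual continuity axiom.

\medskip
\noindent{\bf Related work.}
The model comes from~\cite{PRS}, together with the rules $\Sigma$T and $\Sigma$D, which minimize total tardiness and total deviation. That paper exhibits rules that are reinforcing and rules that are PTA Condorcet consistent, but none that is both. The closest work is~\cite{DP}. It introduces PTA Kemeny, PTA neutrality and length reduction monotonicity, shows that $\Sigma$D fails this last axiom, and conjectures that PTA Kemeny and $\Sigma$T fulfill it. It also shows that PTA Condorcet consistency excludes neutral rules and distance-based rules. More recent work concerns computational complexity~\cite{Dur}. We know of no earlier characterization of a collective scheduling rule.

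For rankings, the theorem of Young and Levenglick~\cite{YL} uses neutrality and a Condorcet axiom that also covers ties, and does not need continuity. The characterizations of Lederer~\cite{Led} and of Lederer, Peters and W\k{a}s~\cite{LPW} use both neutrality and continuity. Nehring and Pivato~\cite{NP} characterize the median rule of judgement aggregation, allowing for given weights on the issues. In these results only the electorate varies, whereas two of our three theorems concern the way in which a rule can depend on the lengths. For fixed lengths we use the separating hyperplane method of Young~\cite{Y75} and of~\cite{YL}.

\medskip
\noindent{\bf Our contribution and map of the paper.}
Rules are anonymous, may return several schedules, and are defined for all positive rational lengths. We call a rule \emph{admissible} if it is reinforcing, continuous and PTA Condorcet consistent. Section~\ref{sec:prelim} gives the definitions.

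\begin{itemize}
\item Section~\ref{sec:weighted} provides our tool. With at least four tasks, an admissible rule is described, for each length vector, by a positive weight on each pair of tasks.
\item In Section~\ref{sec:lr} we introduce \emph{length reinforcement}. With at least four tasks, PTA Kemeny is the only admissible, PTA neutral rule which fulfills it (Theorem~\ref{thm:char}).
\item In Section~\ref{sec:lrm} we refute both parts of the conjecture of~\cite{DP}. We then show that an admissible rule with length reduction monotonicity exists if and only if there are at most four tasks (Theorem~\ref{thm:lrm}). The impossibility fails without continuity.
\item In Section~\ref{sec:una} we consider $k\ge 2$ tasks of each of two lengths, and find the exact ratio of lengths from which no admissible rule fulfills unanimity (Theorem~\ref{thm:una}). This ratio tends to $1$ as $k$ grows.
\end{itemize}

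\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Model and notations.}
There are $n$ tasks, with length vector $p\in\mathbb Q_{>0}^n$. A schedule is a linear order of the tasks, written as a word, and $X$ is the set of schedules. We write $a\succ_S b$ if $a$ precedes $b$ in $S$. The starting time of a task is the total length of its predecessors. A profile $P$ is a nonempty finite multiset of schedules, one for each voter. The union of two profiles is $P+Q$, and $kP$ consists of $k$ copies of $P$. A \emph{rule} assigns a nonempty set $r(P,p)\subseteq X$ to each profile and each length vector.

Suppose that $P$ has $v$ voters, $v_{ab}$ of whom put $a$ before $b$. The \emph{share}, the \emph{threshold} and the \emph{margin} of $(a,b)$ are
\[
u_{ab}=\frac{v_{ab}}{v},\qquad \theta_{ab}(p)=\frac{p_a}{p_a+p_b},\qquad x_{ab}=u_{ab}-\theta_{ab}(p).
\]
The margin vector $x=x(P,p)$ lies in the space $E$ of real arrays with $x_{ba}=-x_{ab}$. The \emph{arcs} of $x\in E$ are the pairs $a\to b$ with $x_{ab}>0$. A schedule \emph{violates} $a\to b$ if it puts $b$ before $a$. Let $e_{ab}\in E$ have entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$ and $0$ elsewhere, and let $\one_S=\sum_{a\succ_S b}e_{ab}$.

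We denote by $D(S,T)$ the set of pairs that $S$ and $T$ order differently. In sums over $D(S,T)$, each pair $(a,b)$ is written with $a\succ_S b$.

\medskip
\noindent{\bf Axioms.}
\begin{definition}
A rule $r$ is
\begin{itemize}
\item \emph{PTA Condorcet consistent} if $r(P,p)=\{S\}$ whenever $x_{ab}>0$ for all $a\succ_S b$;
\item \emph{reinforcing} if $r(P+Q,p)=r(P,p)\cap r(Q,p)$ whenever this intersection is nonempty;
\item \emph{continuous} if for all $P,Q,p$ there is $k\geq 1$ with $r(kP+Q,p)\subseteq r(P,p)$;
\item \emph{PTA neutral} if exchanging two tasks of equal length in the profile exchanges them in the returned schedules.
\end{itemize}
It is \emph{admissible} if it has the first three properties.
\end{definition}

Reinforcement and continuity are stated in their usual form for irresolute rules~\cite{Y75,Led}. Both hold for every rule which returns all schedules minimizing a sum of individual costs, where the cost of a voter is any function of the schedule, of her preferred schedule and of $p$.

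\medskip
\noindent{\bf Rules.}
\emph{PTA Kemeny} returns the schedules $S$ that minimize the score $\sum_{a\succ_S b}p_av_{ba}$. The \emph{Kemeny} score is $\sum_{a\succ_S b}v_{ba}$. The rule $\Sigma$T minimizes $\sum_{V\in P}\sum_a\max(0,C_a(S)-C_a(V))$, where $C_a$ is the completion time of $a$.

Given real weights $\lambda_{ab}=\lambda_{ba}>0$, let $\cost_\lambda(S,x)$ be the sum of $\lambda_{ab}x_{ab}$ over the arcs of $x$ that $S$ violates. Let $K_\lambda(x)$ be the set of schedules of least cost. Differences of costs are linear in $x$:
\begin{equation}\label{eq:diff}
\cost_\lambda(T,x)-\cost_\lambda(S,x)=\sum_{(a,b)\in D(S,T)}\lambda_{ab}x_{ab}.
\end{equation}
A rule is \emph{weighted} if for each $p$ there are weights $\lambda(p)$ such that $r(P,p)=K_{\lambda(p)}(x(P,p))$ for all $P$. No regularity in $p$ is assumed. Since $p_bv_{ab}-p_av_{ba}=v(p_a+p_b)x_{ab}$, PTA Kemeny is the weighted rule with $\lambda_{ab}=p_a+p_b$. We call the rule with $\lambda_{ab}=1$ the \emph{uniform rule}.

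We will often read the weights off a single cycle. Call $x$ \emph{cyclic on $(a,b,c)$} if $a\to b$, $b\to c$, $c\to a$ are arcs, numbered $1,2,3$, and all other pairs carry arcs which place $a,b,c$ first and the remaining tasks in a fixed order. Exactly one schedule $S_i$ violates arc $i$ and no other arc, and every schedule violates one of the three. Hence
\begin{equation}\label{eq:cyc}
K_\lambda(x)=\{S_i:\ \lambda_ix_i=\min(\lambda_1x_1,\lambda_2x_2,\lambda_3x_3)\}.
\end{equation}

\section{Weighted rules}\label{sec:weighted}

This section shows that admissible rules on at least four tasks are weighted. We need two lemmas. The first replaces the familiar pair of opposite voters, who no longer cancel out when lengths differ.

\begin{lemma}\label{lem:PL}
For each $p$, some profile $Z$ contains every schedule and has $x(Z,p)=0$. Moreover, all rational points of some open ball $B_p\subseteq E$ centred at $0$ are margin vectors of profiles at $p$.
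\end{lemma}

\begin{proof}
Draw the tasks one by one, each with probability proportional to its length among those remaining. This is the Plackett--Luce model~\cite{Luce,Pla}. Conditioning on the step at which the first of $a,b$ is drawn shows that $a$ precedes $b$ with probability $\theta_{ab}(p)$. Every schedule has a positive rational probability, so clearing denominators gives $Z$. Now take a schedule in which $b$ immediately precedes $a$, and move a small mass $\eta$ to the schedule with these two tasks exchanged. This adds $\eta e_{ab}$ to the margins, and it can be done for all pairs simultaneously.
\end{proof}

Two pairs $ab$ and $ac$ of $D=D(S,T)$ are \emph{linked} if $bc\notin D$. In this case $b$ and $c$ lie on the same side of $a$ in $S$, since otherwise $T$ would also reverse $bc$. The \emph{classes} of $D$ are the connected components of this relation, and $D$ is \emph{connected} if it has exactly one class. Linking is Gallai's forcing relation~\cite{Gal}. The next lemma belongs to that classical theory (see~\cite[Chapter~5]{Gol} and~\cite{Y78}), and we prove it for completeness.

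\begin{lemma}\label{lem:dec}
Every set $D(S,T)$ is a disjoint union of connected sets $D(S,T_i)$.
\end{lemma}

\begin{proof}
Let $S=12\cdots n$ and $D=D(S,T)\neq\emptyset$. Some pair of consecutive integers lies in $D$. Let $K$ be its class. By induction it suffices to show that $K$ and $D\setminus K$ are both of the form $D(S,\cdot)$. A set has this form if and only if reversing its pairs creates no $3$-cycle, that is, its trace on a triple $i<j<k$ is never $\{ik\}$ or $\{ij,jk\}$. If $D$ contains at most two pairs of the triple, they lie in one class, and the condition is inherited from $D$. If $D$ contains all three, we must exclude two cases.

\step{Case 1: $ik\in K$ and $ij,jk\notin K$.} We claim that every pair $ab\in K$ with $a<b$ satisfies $a<j<b$ and $aj,jb\in D\setminus K$. This holds for $ik$. Suppose that it holds for $ab$, and let $ac$ be linked to $ab$; a link at $b$ is symmetric. Then $c\ne j$ because $bc\notin D$. Also $jc\in D$, for otherwise $aj$ would be linked to $ac\in K$. So $jc$ is linked to $jb$, which gives $jc\notin K$ and $c>j$. The claim follows, and contradicts the presence of a consecutive pair in $K$.

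\step{Case 2: $ij,jk\in K$ and $ik\notin K$.} We claim that every pair $ab\in K$ with $a<b$ satisfies $i<a$, $ia\in D$ and $ib\in D\setminus K$. This holds for $jk$. Suppose that it holds for $ab$. If $ac$ is linked to $ab$, then $i<a<c$, so $ic\in D$; this pair is linked to $ib$ and hence is not in $K$. If $cb$ is linked to $ab$, then $c<b$, and $c\neq i$ because $ac\notin D$. Also $ic\in D$, for otherwise $ib$ would be linked to $cb\in K$. So $ic$ is linked to $ia$, and $c>i$. The claim follows, and contradicts $ij\in K$.
\end{proof}

\begin{prop}\label{prop:rep}
Every weighted rule is admissible. If $n\geq4$, every admissible rule is weighted.
\end{prop}

\begin{proof}
Fix $p$ and omit it from the notation. The vector $m(P)=v\,x(P)$ is additive in $P$. By~\eqref{eq:diff}, a weighted rule therefore minimizes a score that is additive in $P$, so it is reinforcing and continuous. A schedule with $x_{ab}>0$ for all $a\succ_S b$ is the only one of cost zero. This proves the first statement. Now let $r$ be admissible and $n\ge4$.

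\step{Step 1: the rule depends only on the margins.}
If $m(P)=0$, then $r(kP+S)=\{S\}$ for all $k$ and $S$, so $r(P)=X$ by continuity. Adding such a profile changes no outcome. Suppose that $m(P)=m(Q)$, and choose a profile $P^-$ such that $P+P^-$ is a multiple of $Z$. Then $r(P)=r(P+P^-+Q)=r(Q)$. Also $r(kP)=r(P)$. By Lemma~\ref{lem:PL} we may thus define, for rational $x\in E$, $f(x)=r(P)$ for any $P$ such that $m(P)$ is a positive rational multiple of $x$. The map $f$ inherits the three axioms, and $f(0)=X$.

\step{Step 2: acyclic margins.}
If $a\succ_S b$, then $f(ke_{ab}+\one_S)=\{S\}$ for all $k$, so $S\in f(e_{ab})$. Suppose that $f(e_{ab})$ also contained a schedule with $b$ before $a$. Then it would meet $f(e_{ba})$, so $X=f(0)\subseteq f(e_{ab})$, and adding $e_{ab}$ would never change the outcome. But $f(\one_T+2e_{ab})\ne f(\one_T)$ when $b$ immediately precedes $a$ in $T$. Hence $f(e_{ab})=\{S:a\succ_S b\}$. By reinforcement, if the arcs of $x$ form no cycle, $f(x)$ is the set of schedules that violate none of them. We deduce:
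\begin{quote}
$(*)$ If $S\in f(x)$ and every arc violated by $T$ is violated by $S$, then $T\in f(x)$.
\end{quote}
Indeed, let $z$ be the sum of $x_{ab}e_{ba}$ over the arcs $a\to b$ violated by $S$. Then $S\in f(z)$, so $f(x+z)\subseteq f(x)$, and $T$ violates no arc of $x+z$.

\step{Step 3: separation.}
Let $Q_S=\{x:S\in f(x)\}$. For $S\neq T$, the set $Q_S-Q_T$ is a convex cone over $\mathbb Q$. It does not contain $-\one_S$, since $f(x+\one_S)=\{S\}$ for $x\in Q_S$. Neither does the real cone that it generates, because a rational linear system with a nonnegative solution has a nonnegative rational solution. So some nonzero linear form $g_{ST}=-g_{TS}$ is nonnegative on $Q_S$ and nonpositive on $Q_T$. Evaluating it at the vectors $e_{ab}$ shows that
\[
g_{ST}(x)=\sum_{(a,b)\in D(S,T)}g_{ab}\,x_{ab}
\]
with coefficients $g_{ab}=g_{ba}\geq0$ that depend on $S$ and $T$. The closed cones $\mathcal C_S=\{x\in E: g_{ST}(x)\geq0\text{ for all }T\ne S\}$ contain the sets $Q_S$, so they cover $E$. Conversely, if $x\in\mathcal C_S$ is rational, then $g_{ST}(kx+\one_S)>0$ for all $k$ and all $T\ne S$. Thus $f(kx+\one_S)=\{S\}$, and $x\in Q_S$ by continuity.

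\step{Step 4: each $3$-cycle has a point of indifference.}
Consider a cycle $a\to b\to c\to a$, and the triangle in $E$ with vertices $e_1=e_{ab}$, $e_2=e_{bc}$, $e_3=e_{ca}$. Say that a schedule has type $i$ if arc $i$ is the only arc of the cycle that it reverses. Let $A_i$ be the closure of the set of rational points of the triangle at which all schedules of type $i$ are returned. By $(*)$ these three sets cover the triangle, and by Step~2 the set $A_i$ contains the side opposite to $e_i$. Three closed sets that cover a triangle and contain one side each have a common point; this is a standard form of the Knaster--Kuratowski--Mazurkiewicz lemma. Fix such a point $\mu$ for each directed $3$-cycle.

All three coordinates of $\mu$ are positive. Otherwise let $\mu_i=0<\mu_j$, let $k$ be the third index, and let $T$ have type $j$. Since $\mu,e_k\in\mathcal C_T$, we have $e_j+Ne_k\in\mathcal C_T$ for a large integer $N$. Then $T\in f(e_j+Ne_k)$ by Step~3, contrary to Step~2.

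Set $\rho(a;b,c)=\mu_{ca}/\mu_{ab}$. By definition,
\begin{equation}\label{eq:rho}
\rho(a;b,c)\,\rho(b;c,a)\,\rho(c;a,b)=1.
\end{equation}
Let $ab$ and $ac$ be linked in $D(S,T)$, with $b$ before $c$ in both schedules. One schedule orders these tasks as $abc$ and the other as $bca$. So $\mu\in\mathcal C_S\cap\mathcal C_T$, and $g_{ST}(\mu)=0$ reads
\begin{equation}\label{eq:link}
g_{ab}=\rho(a;b,c)\,g_{ac}.
\end{equation}

\step{Step 5: the weights.}
Take $S=abcd\cdots$ and $T=bcda\cdots$ with the same ending. The three pairs of $D(S,T)$ are pairwise linked. By~\eqref{eq:link} their coefficients are all positive, and $\rho(a;b,c)\rho(a;c,d)=\rho(a;b,d)$. Multiplying this by the same identity with $c,d$ exchanged gives $\rho(a;c,d)\rho(a;d,c)=1$. Hence $\rho(a;b,c)=\omega_{ab}/\omega_{ac}$ for some positive numbers $\omega_{ab}$. By~\eqref{eq:rho}, the ratios $\omega_{ab}/\omega_{ba}$ have product $1$ around every $3$-cycle, so they can be written $\pi_b/\pi_a$ with $\pi>0$. The weights $\lambda_{ab}=\pi_a\omega_{ab}$ are then symmetric, and $\rho(a;b,c)=\lambda_{ab}/\lambda_{ac}$.

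If $D(S,T)$ is connected, \eqref{eq:link} now shows that $g_{ST}$ is a positive multiple of the form~\eqref{eq:diff}. By Lemma~\ref{lem:dec}, $x\in\mathcal C_S$ therefore implies $S\in K_\lambda(x)$. Conversely, let $S\in K_\lambda(x)$. For $\eta>0$ we have $K_\lambda(x+\eta\one_S)=\{S\}$, so $x+\eta\one_S$ lies in no cone $\mathcal C_T$ with $T\neq S$, and thus lies in $\mathcal C_S$. As this cone is closed, $x\in\mathcal C_S$. By Step~3, $f=K_\lambda$ at all rational points.
\end{proof}

\section{Axiomatic properties}

\subsection{Length reinforcement.}\label{sec:lr}

Suppose that each task consists of a preparation followed by an execution. If a schedule is chosen when only preparation times are counted, and also when only execution times are counted, one expects it to be chosen for the total times. The same can be said of two estimates of the lengths and their average.

\begin{definition}\textbf{\emph{(Length reinforcement)}}
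A rule $r$ fulfills \emph{length reinforcement} if $r(P,p+p')=r(P,p)\cap r(P,p')$ whenever this intersection is nonempty.
\end{definition}

\begin{theorem}\label{thm:char}
Let $n\geq4$. PTA Kemeny is the only admissible rule which is PTA neutral and fulfills length reinforcement.
\end{theorem}

\begin{proof}
PTA Kemeny is weighted and PTA neutral~\cite{DP}, and its score is linear in $p$, so it has all these properties. Let $r$ be any rule that has them. By Proposition~\ref{prop:rep} it has weights $\lambda(p)$. Put $w_{ab}(p)=\lambda_{ab}(p)/(p_a+p_b)$. It suffices to show that $w(p)$ is constant on the pairs of any three tasks $a,b,c$.

Number the arcs $a\to b$, $b\to c$, $c\to a$ as $1,2,3$. We use only profiles in which every voter puts $a,b,c$ first and the other tasks in one fixed order. We describe such a profile by the shares $u=(u_1,u_2,u_3)$ of the three arcs. The six orders of $a,b,c$ give the $0/1$ vectors other than $000$ and $111$. So every rational point of the open set $U=\{u\in(0,1)^3:1<u_1+u_2+u_3<2\}$ occurs. The model of Lemma~\ref{lem:PL} shows that $(\theta_1,\theta_2,\theta_3)(p)\in U$ for every real $p>0$.

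Let $\sigma_i(p)$ be the total length of the two ends of arc $i$, and let
\[
y_i(p,u)=\sigma_i(p)\,(u_i-\theta_i(p)).
\]
This is linear in $p$; for instance $y_1=u_1p_b-(1-u_1)p_a$. Call the pair $(p,u)$ \emph{cyclic} if $y_1,y_2,y_3>0$. By~\eqref{eq:cyc}, at a rational cyclic pair the rule returns the schedules $S_i$ that minimize $w_i(p)y_i(p,u)$.

\step{Step 1: varying the lengths for a fixed profile.}
With $\kappa_i=(1-u_i)/u_i$, the definition of $y$ reads
\[
p_b=\kappa_1p_a+y_1/u_1,\qquad p_c=\kappa_2p_b+y_2/u_2,\qquad p_a=\kappa_3p_c+y_3/u_3 .
\]
If $u$ belongs to a cyclic pair, then $\kappa_1\kappa_2\kappa_3<1$. For such $u$, every nonzero $y\geq0$ comes from a unique triple $(p_a,p_b,p_c)$. This triple is positive, and it is rational if $u$ and $y$ are.

We claim that, for rational cyclic pairs $(q,u)$ and $(q',u)$, and $i\neq j$,
\begin{equation}\label{eq:exch}
S_i\in r(u,q)\ \text{ and }\ S_j\in r(u,q')\quad\Longrightarrow\quad
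\frac{y_i(q,u)}{y_j(q,u)}\leq\frac{y_i(q',u)}{y_j(q',u)}.
\end{equation}
Suppose not. By length reinforcement, multiplying all lengths by a positive rational changes no outcome. So we may assume that $y_i(q,u)>y_i(q',u)$ and $y_j(q,u)<y_j(q',u)$. Let $z$ be the coordinatewise maximum of $y(q,u)$ and $y(q',u)$. There are rational length vectors $h,h'$ with $y(q+h,u)=y(q'+h',u)=z$, and we choose their coordinates outside $a,b,c$ so that $q+h=q'+h'$. Since $y_i(h,u)=0<y_j(h,u)$, the set $r(u,h)$ contains $S_i$ but not $S_j$. Hence $S_j\notin r(u,q+h)$. In the same way $S_j\in r(u,h')$, so $S_j\in r(u,q'+h')$, a contradiction.

\step{Step 2: the weights are locally constant.}
Let $\Omega$ be the set of rational $p$ with $w_1(p)=w_2(p)=w_3(p)$, and let $p^*\in\mathbb R_{>0}^n$ lie in its closure. We show that $\Omega$ contains all rational points near $p^*$. Write $\varphi_{ij}=y_i/y_j$.

Fix an arc $k$. Name the other two so that $j$ enters and $i$ leaves their common task. For a small $s>0$, there is $u^*\in U$ such that $(y_i,y_j,y_k)=(s,s,2s)$ at $(p^*,u^*)$. By Step~1, there is a real $h>0$ such that $(y_i,y_j,y_k)=(0,0,s)$ at $(h,u^*)$. Let $q^*=p^*+h$. Choose open balls $O$, $M$, $N$ around $p^*$, $q^*$, $u^*$, so small that all pairs in $(O\cup M)\times N$ are cyclic and, for $l\in\{i,j\}$,
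\[
1<\varphi_{kl}<5/2\ \text{ on }O\times N,\qquad \varphi_{kl}>5/2\ \text{ on }M\times N.
\]
We prove three facts, shrinking the balls when needed. The rule is evaluated at rational points only.

\step{Fact 1: $S_k$ is never returned on $M\times N$.}
Take $p\in\Omega\cap O$ and $u\in N$. At $(p,u)$ the rule returns some $S_l$ with $l\neq k$. If it returned $S_k$ at $(q,u)$ with $q\in M$, then~\eqref{eq:exch} would give $\varphi_{kl}(q,u)\le\varphi_{kl}(p,u)$, which is false.

\step{Fact 2: $w_i=w_j$ on $M$.}
For fixed $p$, the equation $\varphi_{ij}(p,u)=1$ defines a plane, whose normal has coordinates $\sigma_i(p)$, $-\sigma_j(p)$, $0$. We have $\sigma_i/\sigma_j=(1-\theta_j)/\theta_i$, and $\theta_l(h)=u^*_l>\theta_l(p^*)$ for $l\in\{i,j\}$. So $\sigma_i/\sigma_j$ is smaller at $h$, and hence at $q^*$, than at $p^*$. The planes of $p^*$ and $q^*$ thus cross transversally at $u^*$. Shrink $O$ and $M$ so that the planes of any $p\in O$ and $q\in M$ cross transversally at a point of $N$. Near that point, the map $u\mapsto(\varphi_{ij}(p,u),\varphi_{ij}(q,u))$ has rank two and is open.

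Let $p\in\Omega\cap O$, let $q\in M$ be rational, and let $\eta>0$. There is then a rational $u\in N$ with
\[
1-\eta<\varphi_{ij}(q,u)<\varphi_{ij}(p,u)<1.
\]
The rule returns $S_i$ at $(p,u)$. At $(q,u)$ it returns neither $S_j$, by~\eqref{eq:exch}, nor $S_k$, by Fact~1. So it returns $S_i$, and $(1-\eta)w_i(q)\leq w_j(q)$. Letting $\eta\to0$, and arguing symmetrically, gives the fact.

\step{Fact 3: at each rational $q\in O$, either $w_i=w_j$ or $w_k<\min(w_i,w_j)$.}
The function $\varphi_{ij}(\cdot,u^*)$ takes values on both sides of $1$ in $M$. Shrink $N$ so that this holds for every $u\in N$. Then shrink $O$ so that, for every $q\in O$, the function $\varphi_{ij}(q,\cdot)$ takes values on both sides of $1$ in $N$.

Let $q\in O$ be rational. If $S_k$ is returned at $(q,u)$ for some $u\in N$, then $w_k<\min(w_i,w_j)$ at $q$, because $\varphi_{kl}>1$. Assume that it never is. If $u\in N$ is rational and $\varphi_{ij}(q,u)<1$, pick a rational $q'\in M$ with $\varphi_{ij}(q,u)<\varphi_{ij}(q',u)<1$. By Facts~1 and~2, $S_i$ is returned at $(q',u)$. By~\eqref{eq:exch}, $S_j$ is not returned at $(q,u)$, so $S_i$ is. Symmetrically, $S_j$ is returned when $\varphi_{ij}(q,u)>1$. Letting $\varphi_{ij}(q,u)$ tend to $1$ from both sides gives $w_i(q)=w_j(q)$.

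\smallskip
Apply Fact~3 to each of the three arcs $k$. At a rational $q$ near $p^*$, the second alternative holds for at most one $k$. The first holds for the other two, so $q\in\Omega$.

\step{Step 3: conclusion.}
With unit lengths, the profile with the three voters $abc\cdots$, $bca\cdots$, $cab\cdots$ is invariant under a cyclic renaming of $a,b,c$. By PTA neutrality, $S_1,S_2,S_3$ are all returned. As $y_1=y_2=y_3$, the all-ones vector is in $\Omega$. The closure of $\Omega$ in $\mathbb R_{>0}^n$ is therefore nonempty, and it is open by Step~2, so it is all of $\mathbb R_{>0}^n$. By Step~2 again, every rational length vector is in $\Omega$.
\end{proof}

Each of the five axioms is needed. The uniform rule fails only length reinforcement, and the Kemeny rule fails only PTA Condorcet consistency. Breaking the ties of PTA Kemeny by the Kemeny score loses only continuity. Multiplying its weights by fixed unequal constants loses only PTA neutrality, and multiplying them by $1+u_{ab}u_{ba}$ loses only reinforcement.

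\subsection{Length reduction monotonicity.}\label{sec:lrm}

This axiom of~\cite{DP} asks that a task never be postponed for having become shorter. We impose it only on instances without ties, so that a violation applies to every tie-breaking mechanism.

\begin{definition}\textbf{\emph{(Length reduction monotonicity, LRM)}}
Let $p'$ be obtained from $p$ by decreasing the length of one task $t$. A rule fulfills \emph{LRM} if, whenever $r(P,p)=\{S\}$ and $r(P,p')=\{S'\}$ in this situation, $t$ starts no later in $S'$ than in $S$.
\end{definition}

We first settle the conjecture of~\cite{DP}.

\begin{prop}\label{prop:conj}
The $\Sigma$T rule fails LRM with three tasks and five voters. The PTA Kemeny rule fails LRM with five tasks and three voters.
\end{prop}

\begin{proof}
For $\Sigma$T, let $p_b=20$, $p_c=21$ and $p_t=\tau\le20$. The voters are $btc$, $btc$, $ctb$, $tcb$ and $cbt$. The total tardiness of each schedule is:
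\[
\begin{array}{c|c|c|c|c|c}
btc&ctb&tbc&tcb&bct&cbt\\\hline
80+2\tau&65+3\tau&60+4\tau&42+5\tau&163-\tau&145
\end{array}
\]
The unique optimum is $btc$ for $\tau=16$ and $ctb$ for $\tau=14$. The start of $t$ moves from $20$ to $21$.

For PTA Kemeny, let $(p_b,p_a,p_t,p_{a'},p_c)=(15,63,\tau,3,14)$ with $\tau\in\{8,10\}$. One voter prefers $S$ and two prefer $T$, where
\begin{equation}\label{eq:ST}
S=b\,a\,t\,a'\,c,\qquad T=a\,c\,t\,b\,a'.
\end{equation}
Up to a constant, the score of a schedule is the sum of $p_jv_{ij}-p_iv_{ji}$ over the arcs $i\to j$ that it violates. The three arcs from $a,b,t$ to $a'$ cost $9$ each, and the others cost:
\[
\begin{array}{c|c|c|c|c|c|c}
b\to a&a'\to c&t\to b&c\to b&c\to t&a\to t&a\to c\\\hline
33&8&30-\tau&16&2\tau-14&3\tau&42
\end{array}
\]
Thus $T$ costs $41$ and $S$ costs $32+\tau$. Every schedule violates an arc of each of the four directed cycles
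\begin{equation}\label{eq:four}
(b,a,t),\qquad(b,a,c),\qquad(b,a',c),\qquad(t,a',c).
\end{equation}
For $\tau=10$, give these cycles the loads $19.7$, $13.3$, $2.3$, $5.7$, which sum to $41$. No arc carries more load than its cost, and only $b\to a$ and $a'\to c$ are tight. So every schedule costs at least $41$, and only $T$ attains this. For $\tau=8$, the loads $22$, $10.5$, $5.5$, $2$ sum to $40$. They exceed no cost and are tight only on $t\to b$, $c\to b$ and $c\to t$, so $S$ is the unique optimum. The start of $t$ moves from $77$ to $78$.
\end{proof}

One might hope to repair this by letting the weights depend on the lengths in another way. This cannot be done.

\begin{theorem}\label{thm:lrm}
If $n\leq4$, PTA Kemeny fulfills LRM. If $n\geq5$, no admissible rule fulfills LRM.
\end{theorem}

\begin{proof}
\emph{At most four tasks.} A connected set $D$ then contains no triangle. Indeed, each side of a triangle would have to be linked to a pair containing the fourth task $z$. Exactly one end of each side would then form a pair of $D$ with $z$, which is impossible on an odd cycle.

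Fix $P,p,p',t$ as in the definition of LRM. Scores are affine functions of $p_t$. Add to the score of each schedule $S$ a term $\sum_{a\succ_S b}\eta_{ab}$, with small generic constants $\eta_{ab}$. This keeps the unique optima at $p$ and $p'$, and makes all these functions distinct. As $p_t$ decreases, the optimum is unique except at finitely many values. Consider a value at which it changes from $R$ to $R'$, and split $D(R,R')$ into connected sets $D(R,T_i)$ by Lemma~\ref{lem:dec}.

At this value, the differences between the scores of the $T_i$ and that of $R$ are nonnegative and sum to zero. So they vanish there. They are positive just above it, so they increase with $p_t$. Hence each $T_i$ moves $t$ ahead of some task $b$. If $T_i$ also moved a task $c$ ahead of $t$, then $D(R,T_i)$ would contain the triangle $b,t,c$. So $t$ gains no predecessor from $R$ to $R'$, and LRM holds.

\smallskip
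\noindent\emph{At least five tasks.} Suppose that an admissible rule fulfills LRM. Let $\lambda(p)$ be its weights, normalized to have sum $1$.

\step{Step 1: a two-sided bound.}
Let $p'$ differ from $p$ only in coordinate $t$, and let $d=\theta(p)-\theta(p')\in E$. A profile with margins $x$ at $p$ has margins $x+d$ at $p'$. Let $F(x)$ be the starting time of $t$ in the schedule of $K_{\lambda(p)}(x)$, when this schedule is unique. Define $F'$ in the same way from $\lambda(p')$. Both functions are defined outside finitely many hyperplanes. Negating $x$ reverses the optimal schedule, so
\[
F(x)+F(-x)=F'(x)+F'(-x)=\sum_{b\neq t}p_b.
\]
Let $x$ be rational, with $x\pm d\in B_p$ and with $F(x\pm d)$ and $F'(x)$ defined. If $p'_t<p_t$, then LRM gives $F'(x)\le F(x-d)$ and $F'(-x)\le F(-x-d)$. Therefore
\begin{equation}\label{eq:sand}
F(x+d)\leq F'(x)\leq F(x-d).
\end{equation}
If $p'_t>p_t$, both inequalities are reversed.

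\step{Step 2: $\lambda$ is continuous in each length separately.}
Write $\lambda=\lambda(p)$ and $\lambda'=\lambda(p')$, and let $p'_t\to p_t$. Take a rational $x\in B_p$, cyclic on some $(t,b,c)$, such that $K_\lambda(x)=\{S_i\}$. The starting times of $t$ in $S_1,S_2,S_3$ are $p_b+p_c$, $p_c$ and $0$, which are distinct. Once $d$ is small, Step~1 gives $F'=F(x)$ at all rational points near $x$ where $F'$ is defined. By~\eqref{eq:cyc}, $\lambda'_ix_i\leq\lambda'_jx_j$ for $j\ne i$. We can choose $x$ so that $x_j/x_i$ is any rational above $\lambda_i/\lambda_j$. Hence $\limsup\lambda'_i/\lambda'_j\leq\lambda_i/\lambda_j$, and exchanging $i$ and $j$ shows that the ratio converges. Since $b$ and $c$ are arbitrary, $\lambda'\to\lambda$.

\step{Step 3: a region with two possible outcomes.}
For any five distinct tasks, let $S$ and $T$ be as in~\eqref{eq:ST}, followed by the other tasks in a fixed order. Let $D=D(S,T)=\{bt,ba,bc,a'c,tc\}$. Given $p$, let $x^*$ be the sum of the following vectors: $e_{ij}$ for each pair with $i$ before $j$ in both $S$ and $T$; and, for each cycle of~\eqref{eq:four}, the sum of $e_{ij}/\lambda_{ij}(p)$ over its three arcs.

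Both $S$ and $T$ are optimal for every summand. By~\eqref{eq:diff}, so is any schedule that is optimal for $x^*$. Such a schedule agrees with $S$ outside $D$, and violates exactly one arc of each cycle. It therefore orders the two pairs of $D$ in each cycle either both as $S$ does or both as $T$ does. The four cycles connect all five pairs, so $K_{\lambda(p)}(x^*)=\{S,T\}$. Scale $x^*$ so that it lies in $B_p$.

For a length vector $q$ and a vector $u$ of shares, put
\[
G_q(u)=\sum_{(i,j)\in D}\lambda_{ij}(q)\,(u_{ij}-\theta_{ij}(q)).
\]
By Step~2, there is a ball $N$ of share vectors, centred at $\theta(p)+x^*$, with the following property. Let $q$ equal $p$ or differ from it slightly in one coordinate. At each rational $u\in N$, the rule returns only $S$ if $G_q(u)>0$, and only $T$ if $G_q(u)<0$.

\step{Step 4: the weights near unit lengths.}
Let $p$ be the all-ones vector. Let $p'$ be obtained by raising $p_t$ to a rational $\beta>1$, close enough to $1$ for all choices of $a,a',b,c$. Suppose that $G_p$ and $G_{p'}$ have strictly opposite signs at a point of $N$, which we may take rational. For this profile, the rule returns only $S$ at one of $p,p'$, and only $T$ at the other. By Step~2, this remains true if we change the length of $b$ to $1+\eta$ in both vectors, for a small rational $\eta$ of either sign. Then $t$ starts at $2+\eta$ in $S$ and at $2$ in $T$, and one of the two signs violates LRM.

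So $G_pG_{p'}\geq0$ on $N$. Both functions are affine and nonconstant, and $G_p$ vanishes at the centre of $N$. It follows that $G_{p'}$ is a positive multiple of $G_p$. In particular, $\lambda(p')$ and $\lambda(p)$ are proportional on $D$, and $G_{p'}(\theta(p))=0$. This last equation reads
\[
\Big(\frac12-\frac1{1+\beta}\Big)\big(\lambda_{bt}(p')-\lambda_{tc}(p')\big)=0 .
\]
Hence $\lambda_{bt}(p)=\lambda_{tc}(p)$. As $b,t,c$ are arbitrary, $\lambda(p)$ is constant. By proportionality, $\lambda_{bt}(p')=\lambda_{ba}(p')$ for all distinct $a,b\neq t$, so $\lambda(p')$ is constant too.

\step{Step 5: contradiction.}
After renaming the tasks, Step~4 gives a vector $p$ with constant weights in which $p_c=\beta>1$ and all other lengths are $1$. Apply Step~3 to this $p$, and let $p'$ be obtained by lowering $p_t$ to $1-\eta$. As $\eta\to0^+$,
\[
\sum_{(i,j)\in D}d_{ij}=d_{bt}+d_{tc}=\Big(\frac{\beta}{(1+\beta)^2}-\frac14\Big)\eta+O(\eta^2),
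\]
which is negative for small $\eta$. So $K_{\lambda(p)}(x^*+d)=\{T\}$ and $K_{\lambda(p)}(x^*-d)=\{S\}$. The same holds for a nearby rational $x$ at which $F'$ is defined. Then $F(x+d)=1+\beta>2=F(x-d)$, which contradicts~\eqref{eq:sand}.
\end{proof}

Continuity cannot be removed from this theorem. Consider the following deterministic variant of the pivoting algorithm of Ailon, Charikar and Newman~\cite{ACN}. The \emph{pivot rule} takes the task $z$ of smallest index. It puts the tasks $a$ with $x_{az}>0$ before $z$ and the others after $z$, and it orders both groups recursively.

\begin{prop}
The pivot rule is PTA Condorcet consistent and reinforcing, and it fulfills length reinforcement and LRM.
\end{prop}

\begin{proof}
If $x_{ab}>0$ for all $a\succ_S b$, the rule sorts the tasks according to $S$. The returned schedule determines which tests were made and what their results were. Each test is an inequality $p_zv_{az}>p_av_{za}$, which is linear in $P$ and linear in $p$. This gives both forms of reinforcement.

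Shortening $t$ raises the margins $x_{tb}$ and affects no pair without $t$. We show by induction that $t$ gains no predecessor. If $t$ is the pivot, the group before it can only shrink. If $t$ changes group, it moves from the second to the first. Otherwise the groups are unchanged, and the induction hypothesis applies to the group of $t$.
\end{proof}

\subsection{Unanimity.}\label{sec:una}

A rule fulfills \emph{unanimity at $p$} if, whenever all voters put a task before another, so does every schedule returned at $p$. The Kemeny rule has this property, and PTA Kemeny does not~\cite{DP}. We show that any difference between two lengths makes the failure unavoidable for admissible rules, once there are enough tasks of both lengths.

\begin{theorem}\label{thm:una}
Let $p$ consist of $k\geq2$ tasks of length $\ell$ and $k$ tasks of length $L>\ell$. Some admissible rule fulfills unanimity at $p$ if and only if
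\[
\frac L\ell<\frac{k+1}{k-1},
\]
and in this case the uniform rule does. If $L/\ell>(k+1)/(k-1)$, every admissible rule has a profile on which all returned schedules violate unanimity.
\end{theorem}

\begin{proof}
Let $\varepsilon=\ell/(\ell+L)$ and $\delta=\frac12-\varepsilon$. The displayed condition is equivalent to $(k-1)\delta<\varepsilon$.

Suppose that all voters put $c$ before $a$, and that the uniform rule returns a schedule with $a$ before $c$. Let $I$ be the set of tasks between them. Moving $a$ just after $c$, or $c$ just before $a$, does not lower the cost. Adding the two inequalities given by~\eqref{eq:diff}, we get $2x_{ac}+\sum_{b\in I}(x_{ab}+x_{bc})\geq0$. Since $u_{ac}=0$ and $u_{ab}+u_{bc}\leq1$,
\[
2\theta_{ac}\leq\sum_{b\in I}(\theta_{cb}-\theta_{ab}).
\]
This forces $p_a<p_c$. The left side is then $2\varepsilon$, and each of the at most $2k-2$ terms on the right is $\delta$. So $(k-1)\delta\geq\varepsilon$.

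Conversely, let $(k-1)\delta\geq\varepsilon$, and let $\lambda$ be the weights at $p$ of an admissible rule. Choose a short task $a$ and a long task $c$ with $\lambda_{ac}$ as small as possible. List the other short tasks as $A=a_1\cdots a_{k-1}$ and the other long tasks as $C=c_1\cdots c_{k-1}$. If $(k-1)\delta=\varepsilon$, let $\alpha=\frac12$. Otherwise choose a rational $\alpha<\frac12$ with $(k-1)(\alpha-\varepsilon)>\varepsilon$. Consider voters who prefer
\[
c\,a\,C\,A,\qquad C\,A\,c\,a,\qquad C\,c\,a\,A,
\]
in proportions $\alpha$, $\alpha$ and $1-2\alpha$. The margins are
\[
x_{ca}=x_{c_ia_j}=\varepsilon,\qquad x_{ac_i}=x_{a_ic}=\alpha-\varepsilon,\qquad x_{c_ic}=x_{aa_i}=\tfrac12-\alpha .
\]
The schedule $a\,C\,A\,c$ violates only $c\to a$, and costs $\lambda_{ac}\varepsilon$.

Now take a schedule with $c$ before $a$, and fix $i$. If it violates $a\to c_i$ or $a_i\to c$, it pays at least $\lambda_{ac}(\alpha-\varepsilon)$ for that arc. Otherwise it orders these four tasks as $a_i\,c\,a\,c_i$, and pays at least $\lambda_{ac}\varepsilon+\lambda_{c_ic}(\frac12-\alpha)$ for the pairs $c_ia_i$ and $c_ic$. In both cases it pays at least $\lambda_{ac}\varepsilon/(k-1)$, and strictly more if $\alpha<\frac12$. Different indices $i$ involve different pairs. So the schedule costs at least $\lambda_{ac}\varepsilon$, and strictly more if $\alpha<\frac12$. Hence some optimal schedule puts $a$ before $c$, and all of them do if $\alpha<\frac12$.
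\end{proof}

For instance, with two tasks of length $1$ and two of length $4$, no admissible rule fulfills unanimity, however its ties are broken.

\subsection{Summary.}

Table~\ref{tab:sum} compares four rules. By Theorem~\ref{thm:char}, only PTA Kemeny has the first five properties. By Theorem~\ref{thm:lrm}, no rule has the first three and the last.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Rule & PTA C & R & Cont. & PTA N & LR & LRM\\
\hline
PTA Kemeny & \cmark & \cmark & \cmark & \cmark & \cmark & \xmark\\
Uniform    & \cmark & \cmark & \cmark & \cmark & \xmark & \xmark\\
Pivot      & \cmark & \cmark & \xmark & \xmark & \cmark & \cmark\\
Kemeny     & \xmark & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
\end{tabular}
\caption{Axioms satisfied for $n\geq5$: PTA Condorcet consistency (PTA C), reinforcement (R), continuity (Cont.), PTA neutrality (PTA N), length reinforcement (LR) and length reduction monotonicity (LRM).}
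\label{tab:sum}
\end{table}

\section{Discussion and conclusion}

Among admissible rules on at least four tasks, PTA Kemeny is singled out by PTA neutrality and by treating sums of length vectors as it treats unions of electorates. Its two defects cannot be removed by choosing other weights. Every admissible rule fails length reduction monotonicity from five tasks on, and fails unanimity when there are enough tasks of each of two different lengths.

Two questions remain about rules that are not continuous. The pivot rule obtains LRM by relying on the indices of the tasks, and we do not know whether a PTA neutral rule can combine LRM, reinforcement and PTA Condorcet consistency for $n\ge5$. We also do not know whether some reinforcing, PTA Condorcet consistent rule fulfills unanimity for all numbers of tasks and all lengths.

\end{document}
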